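\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\textup{var}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\bz}{\boldsymbol{0}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coroll}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Tempered Gibbs Sampling and Pairwise Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterise the efficiency attainable by the Tempered Gibbs Sampler (TGS) of Zanella and Roberts. Their main theorem bounds its asymptotic variance by $2b^2$ times that of the Gibbs Sampler, where $b$ bounds the ratio between exact and modified conditionals. We show that the optimal constant in dimension $d$ is $(2-1/d)b$. We then replace the Gibbs Sampler by a stronger benchmark and make the comparison two-sided: up to universal constants, and for every target, TGS can match any reversible scheme that updates two coordinates at a time with balanced frequencies, and can do no better. This proves a quantitative form of a conjecture of Zanella and Roberts on when TGS overcomes strong correlation. For Gaussian targets we determine the best relaxation time of TGS up to a factor of order $\log d$, and achieve it to that accuracy with mixtures of tempered conditionals. In Bayesian Variable Selection, the standard version of TGS matches all such two-coordinate schemes at once.
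\end{abstract}

\section{Introduction}
The Gibbs Sampler (GS) is slow when the coordinates of the target are strongly dependent. The Tempered Gibbs Sampler (TGS) of \citet{ZR}, henceforth ZR, addresses this while still changing one coordinate per iteration. It draws that coordinate from a flattened conditional, selects coordinates in a state-dependent way, and corrects with importance weights. Theorem 1 of ZR guarantees that little can be lost by doing so. If the exact conditionals are at most $b$ times the modified ones, then the asymptotic variances satisfy
\begin{equation}\label{eq:ZR}
\var(h,TGS)\le b^2\var(h,GS)+b^2\var_f(h)\le 2b^2\var(h,GS)\,.
\end{equation}
The general ordering theorem of \citet{FV} allows one to replace $b^2$ by $b$ (see Remark \ref{rmk:FV}). Neither bound says anything about what can be gained. On the basis of a bivariate analysis and of Gaussian simulations, ZR (Sec.~3.5) conjectured that a well-tuned TGS remains efficient as the target degenerates exactly when the target can be explored by updating two coordinates at a time.

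Most later theory concerns discrete spaces. \citet{ZS} embed TGS in the class of informed importance tempering schemes and bound spectral gaps under unimodality, concentration or decomposability assumptions; see also \citet{LSZ} and \citet{CZ}. \citet{Jan} and \citet{Tru} study variants with a lower cost per iteration. We are not aware of earlier results that compare TGS with two-coordinate schemes on general targets, in either direction.

In this paper we improve \eqref{eq:ZR} in two ways. First we show that $\var(h,TGS)\le(2-1/d)\,b\,\var(h,GS)$ in dimension $d$, and that this constant is optimal for all $b$ and $d$. No further progress is therefore possible in that form. Secondly, and this is the main result, we replace GS by the class of \emph{pairwise schemes}. These change up to two coordinates per iteration, include GS, and can be faster than GS by an arbitrarily large factor. For every pairwise scheme $P$ there are explicit modified conditionals, with $b\le2$, for which
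\[
\var(h,TGS)\le 8\,\var(h,P)+8\,\var_f(h)\qquad\text{for all }h\,.
\]
Conversely, for all modified conditionals there is a pairwise scheme $P$ for which
\[
\var(h,P)\le 4\,\var(h,TGS)+5\,\var_f(h)\qquad\text{for all }h\,.
\]
The constants depend neither on the target nor on the dimension. The conjecture of ZR, formulated in terms of relaxation times, follows.

Section \ref{sec:schemes} defines the schemes and gives a small example. Section \ref{sec:theory} contains the two comparison theorems and their consequences, including a treatment of all Gaussian targets. In Section \ref{sec:BVS} we turn to Bayesian Variable Selection, where we also prove the linear bound on the relaxation time that ZR conjectured for collinear designs. Section \ref{sec:discussion} lists limitations and open questions. Two longer computations are deferred to the Appendix.

\section{TGS and pairwise schemes}\label{sec:schemes}
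Let $f$ be a probability density on a product $\sX=\sX_1\times\dots\times\sX_d$ of standard Borel spaces, with respect to a product of $\sigma$-finite measures. We write $\|\cdot\|$ for the norm of $L^2(\sX,f)$ and $\bar h=h-\E_f[h]$. Let $F_iu=\E_f[u|\x_{-i}]$ and $F_{ij}u=\E_f[u|\x_{-\{i,j\}}]$, so that $F_{ii}=F_i$. The kernel of GS is $d^{-1}\sum_iF_i$.

TGS is specified by modified conditionals $g(x_i|\x_{-i})$, absolutely continuous with respect to $f(x_i|\x_{-i})$. Set
\[
p_i(\x)=\frac{g(x_i|\x_{-i})}{f(x_i|\x_{-i})}\,,\qquad
Z=\frac1d\sum_{i=1}^dp_i\,,\qquad w=\frac1Z\,,\qquad b=\sup_{i,\x}\frac{1}{p_i(\x)}\,.
\]
As in ZR, we assume that $Z$ is bounded away from $0$. This is automatic if $b<\infty$.

\medskip\noindent\textbf{Algorithm TGS} (ZR). From the current state $\x$:
\begin{enumerate}[noitemsep,topsep=2pt]
\item choose the index $i$ with probability $p_i(\x)/(dZ(\x))$;
\item redraw $x_i$ from $g(\cdot|\x_{-i})$;
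\item record the resulting state with weight $w(\x)$.
\end{enumerate}

\medskip
The chain $(\x^{(t)})$ is $fZ$-reversible. For $h\in L^2(\sX,f)$, the asymptotic variance of the self-normalised estimator of $\E_f[h]$ is
\[
\var(h,TGS)=\lim_{n\to\infty}\frac1n\var\Big(\sum_{t=1}^nw(\x^{(t)})\bar h(\x^{(t)})\Big)\in[0,\infty]\,,
\]
with the chain in stationarity (cf.\ ZR, Lemma 1). For an $f$-reversible kernel $P$, $\var(h,P)$ is defined in the same way with $w=1$.

We compare TGS with schemes that pick one coordinate uniformly, pick a second one in any way, and change nothing else.

\begin{definition}\label{def:pair}
An $f$-reversible kernel $P$ is a \emph{pairwise scheme} if a stationary transition $(\X,\Y)$ can be supplemented with random indices $I,J\in\{1,\dots,d\}$, possibly equal, such that
\begin{enumerate}[noitemsep,topsep=2pt,label=(\roman*)]
\item $I$ is uniform and independent of $\X$;
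\item $(\X,I,\Y,J)$ and $(\Y,J,\X,I)$ have the same law;
\item $X_k=Y_k$ for $k\notin\{I,J\}$;
\item the law of $Y_i$ given $I=i$ and $\X_{-i}=\x_{-i}$ is absolutely continuous with respect to $f(\cdot|\x_{-i})$. We denote its density by $r(\cdot|\x_{-i})$.
\end{enumerate}
\end{definition}

The basic example is the \emph{pairwise Gibbs Sampler} $PGS_q$, where $q$ is a symmetric stochastic $d\times d$ matrix. It picks $(i,j)$ with probability $q_{ij}/d$ and redraws $(x_i,x_j)$ from their joint conditional, so its kernel is $d^{-1}\sum_{i,j}q_{ij}F_{ij}$. It satisfies (i)--(iii), and also (iv) when $f>0$. The identity matrix gives GS, and we write $PGS$ for the case where $q_{ij}=1/(d-1)$ for all $i\ne j$.

\begin{remark}
Conditions (i)--(iii) hold for every $f$-reversible kernel that changes at most two coordinates and, from each state, changes any given coordinate with probability at most $1/d$. If two coordinates change, let $(I,J)$ list them in random order. If one changes, let $I=J$ be its index. If none changes, take $I=J$, distributed so that (i) holds. Thus, when slowed down to respect these frequencies, Metropolis--Hastings schemes with swap moves or with an informed choice of the pair are included. Condition (iv) is automatic for a positive target on a countable space.
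\end{remark}

The Dirichlet form of an $f$-reversible kernel is $\cE_P(u)=\frac12\E[(u(\X)-u(\Y))^2]$. In particular
\[
\cE_{PGS_q}(u)=\frac1d\sum_{i,j}q_{ij}\|u-F_{ij}u\|^2\ \ge\ \frac1d\sum_i\|u-F_iu\|^2=\cE_{GS}(u)\,.
\]
For bounded $u$, let $G_iu=F_i(p_iu)$ be the mean of $u$ under $g(\cdot|\x_{-i})$. The Dirichlet form of the TGS chain in $L^2(\sX,fZ)$ is
\begin{equation}\label{eq:form}
\cE_{TGS}(u)=\frac1d\sum_i\E_f[p_i(u-G_iu)^2]=\min_{v_1,\dots,v_d}\frac1d\sum_i\E_f[p_i(u-v_i)^2]\,,
\end{equation}
where $v_i$ ranges over functions of $\x_{-i}$. For any of these schemes, say $A$, define
\[
N_A(h)=\sup_u\big\{2\E_f[\bar hu]-\cE_A(u)\big\}\,,\qquad t_A=\sup_u\frac{\var_f(u)}{\cE_A(u)}\,,
\]
with suprema over bounded $u$ (non-constant in the second). By rescaling $u$, one sees that $N_A(h)$ is the smallest $N\in[0,\infty]$ such that $\E_f[\bar hu]^2\le N\cE_A(u)$ for all $u$. The quantity $t_A$ is the \emph{relaxation time}. For TGS it is the inverse spectral gap of the continuous-time version of the chain, as in ZR (Sec.~4.5), and so it accounts for the weights. The next lemma collects standard facts.

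\begin{lemma}\label{lem:var}
Let $h\in L^2(\sX,f)$ and let $P$ be $f$-reversible. Then
\begin{equation}\label{eq:var}
\var(h,P)=2N_P(h)-\var_f(h)\,,\qquad \var(h,TGS)=2N_{TGS}(h)-\E_f[\bar h^2w]\,,
\end{equation}
and $N_{TGS}(h)\le\var(h,TGS)\le2N_{TGS}(h)$. Moreover $t_A=\sup_hN_A(h)/\var_f(h)$, and $\cE_A\le c\,\cE_B$ implies $N_B\le cN_A$ and $t_B\le c\,t_A$.
\end{lemma}
\begin{proof}
For a $\mu$-reversible kernel $K$ and a centred $\psi\in L^2(\mu)$, the spectral theorem gives
\[
\var(\psi,K)=2\sup_u\{2\langle\psi,u\rangle_\mu-\langle u,u-Ku\rangle_\mu\}-\langle\psi,\psi\rangle_\mu
\]
\citep{KV,CPS}, and bounded $u$ suffice by density. The choices $(\mu,\psi)=(f,\bar h)$ and $(fZ,w\bar h)$ give \eqref{eq:var}. Taking $v_i=0$ in \eqref{eq:form} shows that $\cE_{TGS}(u)\le\E_f[Zu^2]$. Hence $N_{TGS}(h)\ge\E_f[\bar h^2w]$, which gives the bounds on $\var(h,TGS)$. The formula for $t_A$ follows from $\E_f[\bar hu]^2\le\var_f(h)\,t_A\cE_A(u)$ and $\var_f(u)^2\le N_A(u)\cE_A(u)$. The last claim is immediate.
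\end{proof}

\subsection{Illustrative example.}
Let $\sX=\{0,1\}^2$, with $f(0,0)=f(1,1)=(1-\delta)/2$ and $f(0,1)=f(1,0)=\delta/2$, where $0<\delta\le1/2$. Let $g$ be uniform. By symmetry, $x_1+x_2$, $x_1-x_2$ and $|x_1-x_2|$ diagonalise the variance and both Dirichlet forms, and one finds
\[
t_{GS}=1/\delta\,,\qquad t_{TGS}=4(1-\delta)\,,\qquad t_{PGS}=1\,.
\]
As $\delta\to0$ the comparison with GS becomes uninformative, while TGS stays within a constant of PGS. The reason is that TGS carries out the move from $(0,0)$ to $(1,1)$ in two steps, through a state that is rare under $f$ but not under $fZ$. Theorem \ref{thm:pair} shows that this mechanism is always available, and that up to constants it accounts for everything TGS can gain.

\section{Analysis of the algorithm}\label{sec:theory}
We begin with the comparison between TGS and GS, then move to pairwise schemes, and finally specialise to Gaussian targets.

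\subsection{Optimal comparison with standard Gibbs Sampling.}
\begin{theorem}\label{thm:GS}
If $b<\infty$, then for every $h\in L^2(\sX,f)$
\begin{equation}\label{eq:sharp}
\var(h,TGS)\le\Big(2-\frac1d\Big)\,b\,\var(h,GS)\,.
\end{equation}
For every $d\ge1$ and $b>1$ the constant cannot be reduced, even on $\sX=\{0,1\}^d$.
\end{theorem}
\begin{proof}
We first prove an elementary inequality. Let $D_1,\dots,D_d\in\R$ and $a_1,\dots,a_d\ge1$, and put $S=\sum_iD_i$ and $R=2\sum_iD_i^2-S^2/d\ge0$. We claim that
\begin{equation}\label{eq:pointwise}
2\sum_i\frac{D_i^2}{a_i}-\frac{S^2}{\sum_ia_i}\le\Big(2-\frac1d\Big)R\,.
\end{equation}
Let $a_k=\max_ia_i$ and $T=\sum_{i\ne k}D_i^2$. The left-hand side is at most
\[
2T+\frac{2D_k^2-S^2/d}{a_k}=\Big(1-\frac1{a_k}\Big)2T+\frac{R}{a_k}\,,
\]
so it suffices to show that $2T\le(2-1/d)R$. By the Cauchy--Schwarz inequality with weights $1/2$ and $d-1/2$,
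\[
\frac{S^2}{d}\le2D_k^2+\frac{(S-D_k)^2}{d-1/2}\le2D_k^2+\frac{d-1}{d-1/2}\,T\,.
\]
Thus $R\ge Td/(d-1/2)$, as required.

Now assume $\E_f[h]=0$ and $\var(h,GS)<\infty$. Let $L=\mathrm{Id}-d^{-1}\sum_iF_i$, and let $\sigma$ be the spectral measure of $h$ for $L$. It is supported in $[0,1]$ and $\var(h,GS)=\int(2-\lambda)\lambda^{-1}\sigma(d\lambda)$, so $\sigma(\{0\})=0$. For $\epsilon>0$ put
\[
u_\epsilon=(\epsilon+L)^{-1}h\,,\qquad D_i=u_\epsilon-F_iu_\epsilon\,,\qquad h_\epsilon=Lu_\epsilon=\frac1d\sum_iD_i\,.
\]
Since $F_iD_i=0$, every bounded $u$ satisfies
\[
2\E_f[h_\epsilon u]-\cE_{TGS}(u)=\frac1d\sum_i\E_f\big[2D_i(u-G_iu)-p_i(u-G_iu)^2\big]\le\frac1d\sum_i\E_f\Big[\frac{D_i^2}{p_i}\Big]\,.
\]
(This is Thomson's principle, applied to the flow that is optimal for GS.) By \eqref{eq:var}, and by \eqref{eq:pointwise} with $a_i=bp_i(\x)$,
\begin{align*}
\var(h_\epsilon,TGS)&\le\E_f\Big[\frac2d\sum_i\frac{D_i^2}{p_i}-\frac{h_\epsilon^2}{Z}\Big]
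\le\Big(2-\frac1d\Big)b\,\E_f\Big[\frac2d\sum_iD_i^2-h_\epsilon^2\Big]\\
&=\Big(2-\frac1d\Big)b\int\frac{2\lambda-\lambda^2}{(\epsilon+\lambda)^2}\,\sigma(d\lambda)\le\Big(2-\frac1d\Big)b\,\var(h,GS)\,.
\end{align*}
As $\epsilon\to0$, $h_\epsilon\to h$ in $L^2(\sX,f)$. The map $h\mapsto\var(h,TGS)$ is lower semicontinuous, because $N_{TGS}$ is a supremum of continuous functions and $w\le b$. This proves \eqref{eq:sharp}. Optimality is proved in Appendix \ref{app:sharp}.
\end{proof}

\begin{remark}\label{rmk:FV}
From \eqref{eq:form} and $p_i\ge1/b$ we get $\cE_{GS}\le b\,\cE_{TGS}$. Lemma \ref{lem:var} then gives
\[
\var(h,TGS)+\E_f[\bar h^2w]\le b\,\var(h,GS)+b\,\var_f(h)\,.
\]
This is an instance of \citet[Thm.~2]{FV}, and we do not claim it as new. It gives the constant $2b$ in \eqref{eq:sharp}, and it is the better of the two bounds when $\var(h,GS)$ is much larger than $\var_f(h)$.
\end{remark}

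\subsection{Two-sided comparison with pairwise schemes.}
Given a pairwise scheme $P$, with $r$ as in Definition \ref{def:pair}, the role of $b$ is taken by
\[
b_P=\sup_{i,\x}\frac{f(x_i|\x_{-i})+r(x_i|\x_{-i})}{g(x_i|\x_{-i})}\,.
\]
Like $b$, it involves densities of a single coordinate only. The choice
\begin{equation}\label{eq:gP}
g(x_i|\x_{-i})=\tfrac12f(x_i|\x_{-i})+\tfrac12r(x_i|\x_{-i})
\end{equation}
gives $b_P=2$ and $b\le2$. For $PGS_q$ we have $r(x_i|\x_{-i})=\sum_jq_{ij}f(x_i|\x_{-\{i,j\}})$, so \eqref{eq:gP} flattens a conditional by dropping one of the conditioning variables.

\begin{theorem}\label{thm:pair}
Let $f$ and $d$ be arbitrary.
\begin{enumerate}[topsep=2pt,label=\textup{(\alph*)}]
\item If $P$ is a pairwise scheme and $b_P<\infty$, then $t_{TGS}\le4b_P\,t_P$ and
\[
\var(h,TGS)\le4b_P\{\var(h,P)+\var_f(h)\}\qquad\text{for all }h\in L^2(\sX,f)\,.
\]
With the modified conditionals \eqref{eq:gP}, the constant $4b_P$ equals $8$.
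\item For every choice of modified conditionals there is a pairwise scheme $P$ such that $t_P\le2t_{TGS}+3$ and
\[
\var(h,P)\le4\,\var(h,TGS)+5\,\var_f(h)\qquad\text{for all }h\in L^2(\sX,f)\,.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $u$ be bounded and let $(\X,I,\Y,J)$ be as in Definition \ref{def:pair}. Let $\W$ be $\X$ with coordinate $I$ replaced by $Y_I$, and let $\W'$ be $\Y$ with coordinate $J$ replaced by $X_J$. Put $V=G_Iu(\X)$ and $V'=G_Ju(\Y)$. If $I\ne J$, then $\W=\W'$ by (iii), so
\[
u(\X)-u(\Y)=\{u(\X)-V\}+\{V-u(\W)\}+\{u(\W')-V'\}+\{V'-u(\Y)\}\,.
\]
If $I=J$, then $V=V'$ and the same identity holds with the two middle terms removed. In both cases $(u(\X)-u(\Y))^2$ is at most $4$ times the sum of the squares of the four terms. By (ii), $(\X,\W,V)$ and $(\Y,\W',V')$ have the same law. Hence
\[
\cE_P(u)\le4\,\E\big[(u(\X)-V)^2+(u(\W)-V)^2\big]\,.
\]
Given $I=i$ and $\X_{-i}=\x_{-i}$, the value $V$ is fixed, $\W_{-i}=\x_{-i}$, and $X_i$ and $W_i$ have densities $f(\cdot|\x_{-i})$ and $r(\cdot|\x_{-i})$. These add up to at most $b_P\,g(\cdot|\x_{-i})$. By (i) and \eqref{eq:form} it follows that $\cE_P(u)\le4b_P\,\cE_{TGS}(u)$, and Lemma \ref{lem:var} gives both claims.

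(b) Draw $\W$ from the density $f(1+Z)/2$. Given $\W$, choose $I=i$ with probability proportional to $1+p_i(\W)$, and obtain $\X$ from $\W$ by redrawing coordinate $I$ from the exact conditional $f(\cdot|\W_{-I})$. Let $(\Y,J)$ be a conditionally independent copy of $(\X,I)$ given $\W$. Properties (ii) and (iii) are clear. The pair $(I,\W)$ has density
\begin{equation}\label{eq:IW}
\frac{1+p_i(\x)}{2d}f(\x)=\frac1d\,f(\x_{-i})\,\frac{f(x_i|\x_{-i})+g(x_i|\x_{-i})}{2}\,,
\end{equation}
which gives (i). It also gives (iv), because $Y_I$ is either $W_I$ or a fresh draw from $f(\cdot|\X_{-I})$. So the law of $\Y$ given $\X$ is a pairwise scheme $P$.

For bounded $u$, define $\tilde u(\W)=\E[u(\X)|\W]$. Since $\X$ and $\Y$ are conditionally i.i.d., we have $\cE_P(u)=\E[(u(\X)-\tilde u(\W))^2]$. Since $\E[u(\X)|\W,I]=F_Iu(\W)$, this splits, by \eqref{eq:IW}, as
\[
\cE_P(u)=\cE_{GS}(u)+\tfrac12B_0+\tfrac12B_1\,,
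\]
where
\[
B_0=\frac1d\sum_i\|F_iu-\tilde u\|^2\,,\qquad B_1=\frac1d\sum_i\E_f[p_i(F_iu-\tilde u)^2]\,.
\]
Taking $v_i=F_iu$ in \eqref{eq:form} gives $\cE_{TGS}(\tilde u)\le B_1$. The triangle inequality gives $\|u-\tilde u\|\le\cE_{GS}(u)^{1/2}+B_0^{1/2}$. Therefore, if $N_{TGS}(h)<\infty$,
\begin{align*}
|\E_f[\bar hu]|&\le|\E_f[\bar h\tilde u]|+\|\bar h\|\,\|u-\tilde u\|\\
&\le N_{TGS}(h)^{1/2}B_1^{1/2}+\|\bar h\|\,\cE_{GS}(u)^{1/2}+\|\bar h\|\,B_0^{1/2}\\
&\le\{2N_{TGS}(h)+3\,\var_f(h)\}^{1/2}\,\cE_P(u)^{1/2}\,,
\end{align*}
where the last step is the Cauchy--Schwarz inequality. Thus $N_P(h)\le2N_{TGS}(h)+3\var_f(h)$ for all $h$, and Lemma \ref{lem:var} gives both claims.
\end{proof}

\begin{remark}
Part (a) is a path comparison in the spirit of \citet{DSC}. Passage between two models through an improbable intermediate one appears in \citet[Ex.~5]{ZS}. The construction in part (b) builds on the extended target of ZR (Remark 2) and on their observation that the coordinate just updated can be discarded (Proposition 4). The additional step is the smoothing $u\mapsto\tilde u$. It is needed because $\cE_{TGS}(u)$ is sensitive to the values of $u$ on sets of negligible $f$-probability, while $\cE_P(u)$ is not.
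\end{remark}

\subsection{When can TGS overcome strong dependence?}
Theorem \ref{thm:pair} leads to a criterion that involves the single scheme $PGS$. Let $P$ be pairwise, and put $\alpha_{ij}(\x)=\Pr(J=j|\X=\x,I=i)$. By (iii) we have $F_{IJ}u(\X)=F_{IJ}u(\Y)$. So by (ii) and (i), for all $u\in L^2(\sX,f)$,
\begin{equation}\label{eq:plane}
\cE_P(u)\le2\,\E\big[(u(\X)-F_{IJ}u(\X))^2\big]=\frac2d\sum_{i,j}\E_f\big[\alpha_{ij}(u-F_{ij}u)^2\big]\,.
\end{equation}
Below, $\inf_g$ denotes the infimum over all choices of modified conditionals.

\begin{coroll}\label{cor:conj}
If $d\ge2$ and $f>0$, then
\[
\frac{t_{PGS}}{4d}-\frac32\ \le\ \inf_gt_{TGS}\ \le\ 8\,t_{PGS}\,.
\]
In particular, along any family of positive targets of fixed dimension, the modified conditionals can be chosen so that $t_{TGS}$ stays bounded if and only if $t_{PGS}$ stays bounded.
\end{coroll}
\begin{proof}
The upper bound is Theorem \ref{thm:pair}(a). For the lower bound, take $P$ from Theorem \ref{thm:pair}(b). Using $\alpha_{ij}\le1$ in \eqref{eq:plane} gives $\cE_P\le2\cE_{GS}+2(d-1)\cE_{PGS}\le2d\,\cE_{PGS}$. Hence $t_{PGS}\le2d(2t_{TGS}+3)$.
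\end{proof}

ZR state their conjecture informally, in terms of moving along coordinate planes in a singular limit. If this is read as boundedness of $t_{PGS}$, then Corollary \ref{cor:conj} proves its negative half for all modified conditionals, and its positive half for those in \eqref{eq:gP}. The conjecture was made for Gaussian targets and tempered conditionals $f^{(\beta)}(x_i|\x_{-i})\propto f(x_i|\x_{-i})^\beta$. We now show that in that setting such conditionals suffice.

\subsection{Gaussian targets.}
Let $f=N(0,\Sigma)$ on $\R^d$, with $d\ge2$ and $\Lambda=\Sigma^{-1}$. For $u(\x)=a^T\x$ and $S=\{i,j\}$ we have $\|u-F_{ij}u\|^2=a_S^T(\Lambda_{SS})^{-1}a_S$. Hence $\cE_{PGS_q}(u)=a^TM_qa$ for a matrix $M_q$ that is linear in $q$. It is classical that the spectral gap of a Gaussian random-scan Gibbs Sampler is attained by a linear function \citep{Amit,RS}, so that
\begin{equation}\label{eq:linear}
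1/t_{PGS_q}=\min_{a\ne0}\frac{a^TM_qa}{a^T\Sigma a}\,.
\end{equation}
Indeed, after whitening, $F_{ij}$ acts on Hermite polynomials of degree $n$ as $\Pi_{ij}^{\otimes n}$, for an orthogonal projection $\Pi_{ij}$ of $\R^d$, and $0\preceq\Pi_{ij}^{\otimes n}\preceq\Pi_{ij}\otimes\mathrm{Id}^{\otimes(n-1)}$. Define
\[
t_*=\min_qt_{PGS_q}\,.
\]
By \eqref{eq:linear}, $1/t_*$ is the value of a semidefinite program: maximise $\lambda$ subject to $M_q\succeq\lambda\Sigma$, over symmetric stochastic $q$. See \citet{CLR} for optimisation problems of this kind.

Put $\beta_{ii}=1$ and $\beta_{ij}=1-\Lambda_{ij}^2/(\Lambda_{ii}\Lambda_{jj})$ for $i\ne j$, and consider
\begin{equation}\label{eq:gGauss}
g(x_i|\x_{-i})=\frac12f(x_i|\x_{-i})+\frac12\sum_jq_{ij}f^{(\beta_{ij})}(x_i|\x_{-i})\,.
\end{equation}

\begin{theorem}\label{thm:gauss}
There is a universal constant $C$ such that, for every Gaussian target and every $q$, TGS with the conditionals \eqref{eq:gGauss} satisfies $t_{TGS}\le C\,t_{PGS_q}$ and
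\[
\var(h,TGS)\le C\{\var(h,PGS_q)+\var_f(h)\}\qquad\text{for all }h\in L^2(\sX,f)\,.
\]
Moreover,
\[
\frac{t_*}{20(1+\log d)}\ \le\ \inf_gt_{TGS}\ \le\ C\,t_*\,.
\]
\end{theorem}

The upper bounds do not follow from Theorem \ref{thm:pair}(a), because $b_P$ is typically infinite for \eqref{eq:gGauss}. We use instead the following lemma, proved in Appendix \ref{app:gauss}. Here $\phi$ is the standard normal density.

\begin{lemma}\label{lem:gauss}
For $\rho\in[-1,1]$ let $\nu_1(x,y)=\phi(y)\phi(x-\rho y)$ and $\nu_2(x,y)=\phi(x)\phi(y-\rho x)$. Then, with $C_0=3200$, all bounded $a,c:\R\to\R$ satisfy
\[
\var_\phi(a)\le C_0\iint(a(y)-c(x))^2\min\{\nu_1,\nu_2\}(x,y)\,dx\,dy\,.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Let $u$ be bounded, and let $G_iu$ be defined from \eqref{eq:gGauss}. Let $e_i(\beta)$ be the integral of $(u-G_iu)^2$ against $f(\x_{-i})f^{(\beta)}(x_i|\x_{-i})$. Then
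\[
\cE_{TGS}(u)=\frac1{2d}\sum_i\Big\{e_i(1)+\sum_jq_{ij}e_i(\beta_{ij})\Big\}\,.
\]
Fix $i\ne j$ and condition on $\x_{-\{i,j\}}$. Shift and rescale $(x_i,x_j)$ to variables $(x,y)$ with standard normal marginals. Their correlation $\rho$ satisfies $1-\rho^2=\beta_{ij}$. The conditionals tempered by $\beta_{ij}$ are therefore $N(\rho y,1)$ and $N(\rho x,1)$. Now $a=G_iu$ is a function of $y$ and $c=G_ju$ is a function of $x$. By Lemma \ref{lem:gauss} and $(a-c)^2\le2(u-a)^2+2(u-c)^2$,
\begin{align*}
\var_f(u|\x_{-\{i,j\}})&\le2\E_f[(u-a)^2|\x_{-\{i,j\}}]+2\var_\phi(a)\\
&\le2\E_f[(u-a)^2|\x_{-\{i,j\}}]+4C_0\iint\big\{(u-a)^2\nu_1+(u-c)^2\nu_2\big\}\,dx\,dy\,.
\end{align*}
Integrating over $\x_{-\{i,j\}}$ gives
\[
\|u-F_{ij}u\|^2\le2e_i(1)+4C_0\{e_i(\beta_{ij})+e_j(\beta_{ij})\}\,,
\]
which holds trivially for $i=j$ as well. Multiply by $q_{ij}/d$ and sum, using the symmetry of $q$ and $\beta$. This gives $\cE_{PGS_q}\le16C_0\,\cE_{TGS}$. By Lemma \ref{lem:var}, all the upper bounds hold with $C=16C_0$.

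For the lower bound, fix arbitrary modified conditionals. The function $u=\mathrm{sign}(x_1)$ has variance $1$ and $\cE_{TGS}(u)\le1$, so $t_{TGS}\ge1$. The scheme $P$ of Theorem \ref{thm:pair}(b) thus has $t_P\le5t_{TGS}$. The matrix $q_{ij}=\E_f[\alpha_{ij}]=d\Pr(I=i,J=j)$ is symmetric and stochastic.

If $u$ is linear, then $u-F_{ij}u=\sigma_{ij}\xi_{ij}$, where $\sigma_{ij}=\|u-F_{ij}u\|$ and $\xi_{ij}$ is standard normal under $f$. Put $\tau=2\log d$. Since $0\le\alpha_{ij}\le1$ and $\Pr(\xi_{ij}^2>s)\le e^{-s/2}$,
\[
\E_f[\alpha_{ij}\xi_{ij}^2]\le\tau q_{ij}+\E_f[(\xi_{ij}^2-\tau)_+]\le2q_{ij}\log d+2/d=2(1+\log d)\,q'_{ij}\,,
\]
where $q'_{ij}=(q_{ij}\log d+1/d)/(1+\log d)$ is again symmetric and stochastic. The inequality $\var_f(u)\le t_P\cE_P(u)$ extends to $L^2(\sX,f)$ by continuity. So by \eqref{eq:plane}, every linear $u$ satisfies
\[
\var_f(u)\le t_P\,\cE_P(u)\le20(1+\log d)\,t_{TGS}\,\cE_{PGS_{q'}}(u)\,.
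\]
By \eqref{eq:linear}, $t_*\le t_{PGS_{q'}}\le20(1+\log d)\,t_{TGS}$.
\end{proof}

We can now account for the three scenarios that ZR (Sec.~3.5) studied by simulation. In all of them $\Sigma_{ii}=1$ and $\rho\in[0,1)$. By \emph{mixed conditionals} we mean their choice $g=\frac12f+\frac12f^{(\beta)}$.

\begin{coroll}\label{cor:scen}
Let $d\ge3$.
\begin{enumerate}[noitemsep,topsep=2pt,label=\textup{(\arabic*)}]
\item If the coordinates form independent pairs with correlation $\rho$, then mixed conditionals with $\beta=1-\rho^2$ give $t_{TGS}\le Cd/2$.
\item If $\Sigma_{ij}=\rho$ for all $i\ne j$, then every choice of modified conditionals gives
\[
t_{TGS}\ge\frac{1+(d-3)\rho}{8(1-\rho)}-\frac32\,.
\]
\item If $\Sigma_{ij}=-\rho/(d-1)$ for all $i\ne j$, then mixed conditionals with $\beta=1-\kappa^2$, where $\kappa=\rho/\{d-1-(d-2)\rho\}$, give $t_{TGS}\le C(d-1)$.
\end{enumerate}
\end{coroll}
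\begin{proof}
In case (1), let $q$ match each coordinate with its partner. Then $PGS_q$ refreshes one of $d/2$ independent blocks, so $t_{PGS_q}=d/2$, and Theorem \ref{thm:gauss} applies.

If $\Sigma_{ij}=s$ for all $i\ne j$, then $\Lambda$ is proportional to the matrix with unit diagonal and off-diagonal entries $\kappa=-s/\{1+(d-2)s\}$. For $PGS$, both $\Sigma$ and $M_q$ act as scalars on $(1,\dots,1)$ and on its orthogonal complement. Evaluating \eqref{eq:linear} on these two subspaces gives
\[
\frac1{t_{PGS}}=\frac{2}{d(1+\kappa)}\min\Big\{1+(d-1)\kappa\,,\ 1+\frac{\kappa}{d-1}\Big\}\,.
\]
In case (2), $\kappa\le0$ and $t_{PGS}=d\{1+(d-3)\rho\}/\{2(1-\rho)\}$, and Corollary \ref{cor:conj} applies. In case (3), $0\le\kappa<1$ and $t_{PGS}\le d-1$, and Theorem \ref{thm:gauss} applies.
\end{proof}

\begin{remark}
In case (1), the test function $x_1$ shows that $\liminf_{\rho\to1}t_{PGS}\ge d(d-1)/2$. The factor of order $d$ in Corollary \ref{cor:conj} is therefore necessary. Case (2) with $d=3$ shows that pairs cannot be replaced by triples in Theorem \ref{thm:pair}(a), since a triple update is then an exact draw from $f$.
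\end{remark}

\section{Application to Bayesian Variable Selection}\label{sec:BVS}
In Bayesian Variable Selection with $d$ regressors, the target is a positive posterior $f(\gamma)$ on inclusion vectors $\gamma\in\{0,1\}^d$. ZR (Sec.~4.2) take $g$ uniform on $\{0,1\}$ and replace step 2 by a deterministic flip of $\gamma_i$. We denote this version by $TGS^*$. Write $\gamma^i$ for $\gamma$ with coordinate $i$ flipped, and $\Delta_iu(\gamma)=u(\gamma^i)-u(\gamma)$. The chain is again $fZ$-reversible. Since $(\Delta_iu)^2$ depends only on $\gamma_{-i}$, its Dirichlet form is
\begin{equation}\label{eq:flip}
\cE_{TGS^*}(u)=\frac1{2d}\sum_i\E_f[p_i(\Delta_iu)^2]=\frac1{2d}\sum_i\E_f[(\Delta_iu)^2]\,.
\end{equation}
The second identity in \eqref{eq:var} holds for $TGS^*$ with the same proof.

\subsection{Comparison with all pairwise schemes.}
On this space the modified conditionals need not be adapted to the competing scheme.

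\begin{proposition}\label{prop:BVS}
For every positive $f$ on $\{0,1\}^d$, every pairwise scheme $P$ and every $h$,
\[
\var(h,TGS^*)\le4\,\var(h,P)+4\,\var_f(h)\qquad\text{and}\qquad t_{TGS^*}\le4\,t_P\,.
\]
\end{proposition}
\begin{proof}
By (iii), one of $\X=\Y$, $\X^I=\Y$, $\X=\Y^J$ and $\X^I=\Y^J$ holds. In each case $|u(\X)-u(\Y)|\le|\Delta_Iu(\X)|+|\Delta_Ju(\Y)|$. By (i), (ii) and \eqref{eq:flip}, $\cE_P(u)\le2\E[(\Delta_Iu(\X))^2]=4\,\cE_{TGS^*}(u)$. Now apply Lemma \ref{lem:var}.
\end{proof}

So, for any design and prior, $TGS^*$ is competitive per iteration with a pairwise scheme built with full knowledge of which regressors should be swapped.

\subsection{The collinear case.}
To describe $m\ge2$ perfectly collinear regressors, ZR (Sec.~4.5) use targets of the form
\begin{equation}\label{eq:collinear}
f(\gamma)=k(\gamma_1+\dots+\gamma_m)\prod_{i>m}f_i(\gamma_i)\,.
\end{equation}
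For fixed $m$ and $d\to\infty$, they show that $t_{TGS^*}$ is at least of order $d$ (their Theorem 3), and they conjecture a matching upper bound. Once one of the collinear regressors is included, a further one leaves the fit unchanged and multiplies the posterior by a fixed factor. Thus $k(s)=A\lambda^s$ for $s\ge1$. In their regime $k(s)/k(1)\to0$ for $s\ne1$, so eventually $\lambda\le1$ and $k(0)\le k(1)\le A$. The next result therefore gives the conjectured bound, with a constant that does not depend on $m$.

\begin{proposition}\label{prop:collinear}
Let $f>0$ have the form \eqref{eq:collinear}, with $k(s)=A\lambda^s$ for $s\ge1$ and $k(0)\le A$. Then $t_{TGS^*}\le2d$.
\end{proposition}
\begin{proof}
Let $f_0$ be the law of $(\gamma_1,\dots,\gamma_m)$. Let $\pi$ be the law of $m$ independent Bernoulli variables with mean $\theta=\lambda/(1+\lambda)$. There is a constant $K$ such that $f_0\le K\pi$, with equality away from the origin. By the inequality of \citet{ES} for $\pi$, every $u$ on $\{0,1\}^m$ satisfies
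\begin{align*}
\var_{f_0}(u)&\le K\var_\pi(u)\le K\sum_{i\le m}\theta(1-\theta)\E_\pi[(\Delta_iu)^2]\\
&\le K\sum_{i\le m}\E_\pi[\gamma_i(\Delta_iu)^2]=\sum_{i\le m}\E_{f_0}[\gamma_i(\Delta_iu)^2]\,.
\end{align*}
Each factor $f_i$ with $i>m$ satisfies $\var_{f_i}(u)\le(\Delta_iu)^2/4$. Applying the Efron--Stein inequality to the independent blocks in \eqref{eq:collinear}, we obtain $\var_f(u)\le\sum_i\E_f[(\Delta_iu)^2]=2d\,\cE_{TGS^*}(u)$ for every $u$ on $\{0,1\}^d$.
\end{proof}

\section{Discussion}\label{sec:discussion}
Up to universal constants, tempering one coordinate is worth as much as updating two. This explains both the gains of TGS under pairwise or negative correlation and its failure under exchangeable positive correlation, which no choice of modified conditionals can repair.

Like \eqref{eq:ZR}, our bounds count iterations. An iteration of TGS evaluates all $d$ ratios $p_i$, and the cost of doing so depends on the model. The conditionals \eqref{eq:gP} may also be intractable, although Theorem \ref{thm:pair}(a) only requires a $g$ that dominates them up to a constant. We have not shown that tempered conditionals suffice outside the Gaussian case.

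The constant $(2-1/d)b$ is optimal, but we have not optimised the others, and the value of $C$ given by our proof is large. We do not know whether the factor $\log d$ in Theorem \ref{thm:gauss} is necessary. It would also be useful to have analogues of Theorem \ref{thm:pair} for the weighted version of TGS, and for the schemes suggested by ZR that temper several coordinates at once.

\appendix
\section{Proof of optimality in Theorem \ref{thm:GS}}\label{app:sharp}
Fix $b>1$ and let $\delta\to0$. If $d=1$, take $f(0)=\delta$, $g(0)=\delta/b$ and $h$ the indicator of $0$. Then $\var(h,GS)=\delta(1-\delta)$ and $\var(h,TGS)=\E_f[\bar h^2w]=b\delta+O(\delta^2)$.

Let $d\ge2$, and let $\e_1,\dots,\e_d$ be the unit vectors. Put $f(\bz)=\delta$ and $f(\e_i)=m=(1-\delta)/d$, and let $\theta=\delta/(\delta+m)$. The only non-degenerate conditionals are those given $\x_{-i}=\bz$, for which $f(x_i=0|\bz)=\theta$. Set
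\[
g(x_i=0|\bz)=\theta/b\quad(i<d)\,,\qquad g(x_d=1|\bz)=(1-\theta)/b\,.
\]
Then $\sup1/p_i=b$ on the support of $f$. Also $p_d(\bz)\ge(1-1/b)/\theta$, so $w(\bz)=O(\delta)$.

Let $c_i=1$ for $i<d$ and $c_d=(d-1)/(2d-1)$. Define $u(\bz)=0$, $u(\e_i)=-c_i$ and $h=Lu$. Then $h$ is centred, and
\[
h(\bz)=\frac{1-\theta}{d}\sum_ic_i\,,\qquad h(\e_i)=-\frac{\theta c_i}{d}\,,\qquad N_{GS}(h)=\cE_{GS}(u)=\frac{\delta(1-\theta)}{d}\sum_ic_i^2\,.
\]
By \eqref{eq:var},
\[
\var(h,GS)=\delta\Big\{\frac2d\sum_ic_i^2-\Big(\frac1d\sum_ic_i\Big)^2\Big\}+O(\delta^2)=\frac{2(d-1)}{2d-1}\,\delta+O(\delta^2)\,.
\]
For TGS, use the test function $v$ that equals $-b$ at $\e_1,\dots,\e_{d-1}$ and $0$ elsewhere. It satisfies
\[
\E_f[hv]=\frac{d-1}{d}\,b\,\delta(1-\theta)\,,\qquad\cE_{TGS}(v)=\frac{d-1}{d}\,b\,\delta\Big(1-\frac\theta b\Big)\,.
\]
Moreover $\E_f[h^2w]=O(\delta^2)$, because $w(\bz)=O(\delta)$, $h(\e_i)=O(\delta)$ and $w\le b$. By \eqref{eq:var},
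\[
\var(h,TGS)\ge\frac{2(d-1)}{d}\,b\,\delta-O(\delta^2)\,.
\]
Hence $\liminf_{\delta\to0}\var(h,TGS)/\var(h,GS)\ge(2-1/d)b$. \qed

\section{Proof of Lemma \ref{lem:gauss}}\label{app:gauss}
We combine a minorisation on a central square with a drift towards it. Replacing $y$ by $-y$ if necessary, assume $\rho\ge0$. Denote the double integral in the lemma by $\Delta$, and let $B=[-2,2]$. Subtracting the same constant from $a$ and $c$, assume $\int_Bc\,\phi=0$.

On $B^2$ we have $\nu_1(x,y)=\phi(x)\phi(y)\exp(\rho xy-\rho^2y^2/2)\ge e^{-6}\phi(x)\phi(y)$, and likewise for $\nu_2$. The cross term in $(a-c)^2$ integrates to zero against $\phi(x)\phi(y)$ on $B^2$, and $\int_B\phi>0.95$. Therefore
\begin{equation}\label{eq:centre}
\int_B(a^2+c^2)\,\phi\le\frac{e^6}{0.95}\,\Delta\,.
\end{equation}

For $|y|>2$, consider the interval of length one
\[
U(y)=\{\rho y-s\,\mathrm{sign}(y):1/2\le s\le3/2\}\,.
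\]
If $x\in U(y)$, then $-3/2\le x\,\mathrm{sign}(y)\le|y|-1/2$, so $|x|\le|y|-1/2$. Since $\nu_1/\nu_2=\exp\{\rho^2(x^2-y^2)/2\}$, at such points $\min\{\nu_1,\nu_2\}=\nu_1\ge\phi(3/2)\phi(y)$. Integrate the inequality $a(y)^2\le2(a(y)-c(x))^2+2c(x)^2$ over $x\in U(y)$, and then against $\phi(y)$ over $|y|>2$. With $\tau(x)=\max\{2,|x|+1/2\}$, this gives
\[
\int_{B^c}a^2\phi\le\frac{2\Delta}{\phi(3/2)}+2\int c(x)^2\int_{|y|\ge\tau(x)}\phi(y)\,dy\,dx\,.
\]
The inner integral is at most $2\phi(\tau)/\tau\le\phi(\tau)$. Also $\tau^2-x^2\ge\tau^2-(\tau-1/2)^2\ge7/4$, so $\phi(\tau)\le e^{-7/8}\phi(x)$. As $2e^{-7/8}<6/7$,
\[
\int_{B^c}a^2\phi\le\frac{2\Delta}{\phi(3/2)}+\frac67\int c^2\phi\,.
\]
By symmetry, the same holds with $a$ and $c$ exchanged. Adding both bounds to \eqref{eq:centre} and rearranging, which is legitimate because $a$ and $c$ are bounded, we obtain
\[
\var_\phi(a)\le\int(a^2+c^2)\,\phi\le7\Big\{\frac{e^6}{0.95}+\frac{4}{\phi(3/2)}\Big\}\Delta\le3200\,\Delta\,.
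\]
This completes the proof. \qed

\end{document}
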